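\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\St}{\mathscr{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Generic strong turnpike properties for nonlinear controlled backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimal control of nonlinear backward stochastic differential equations over long horizons, without convexity or dissipativity assumptions. The driver is Lipschitz, and the cost is coercive with a gradient of linear growth. The equation is assumed to have a stationary solution and to be null controllable with controls of linear size. The linear terms of the cost range over the square integrable stationary processes adapted to the noise. We prove that the strong (mean-square) turnpike property holds for a dense $G_\delta$ set of these terms. For $C^{1,1}$ data and unconstrained controls, under a uniform controllability condition along trajectories, it holds at an exponential rate for a dense set. The first result becomes false if the linear terms are required to be constant.
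\end{abstract}

\textbf{MSC-classification}: 93E20, 60H10, 49K40, 93B05.

\section{Introduction}
Let $W$ be a two-sided one-dimensional Brownian motion on its canonical space $(\Omega,\F,\PP)$, with shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Let $\F_t$ be the completed $\sigma$-field of its increments up to time $t$. Given a nonempty closed set $U\subset\R^m$, consider the controlled backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dY(t)=f(Y(t),Z(t),u(t))\,dt+Z(t)\,dW_t,\quad t\in[0,T],\qquad Y(T)=\xi\in L^2(\F_T;\R^n).
\end{equation}
Write $w=(Y,Z,u)$. The cost is
\begin{equation}\label{cost}
J_{[0,T]}(w)=\E\int_0^T\big[\ell(w(t))+\langle q(t),Y(t)\rangle+\langle\mathbf n(t),Z(t)\rangle+\langle r(t),u(t)\rangle\big]dt.
\end{equation}
The linear terms are stationary: $(q,\mathbf n,r)(t)=g(t):=g\circ\theta_t$, where
$$g\in\HH:=L^2(\F_0;\R^{2n+m}).$$
When $\ell$ is a positive definite quadratic form, choosing $g$ amounts to choosing a stationary signal to be tracked.

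\medskip\noindent
\textbf{Problem (BC)$_T$.} Minimize \eqref{cost} over the progressively measurable, square integrable, $U$-valued controls.

\medskip
The infimum is denoted by $V_T(\xi,g)$. It need not be attained, so we work with \emph{$\eps$-optimal} triples, whose cost is at most $V_T(\xi,g)+\eps$. Optimal triples correspond to $\eps=0$.

The linear-quadratic version of this problem goes back to \cite{DZ,LZ}. Chen and Luo \cite{CL} began the study of its long time behavior, for constant coefficients and constant $g$. Their weak turnpike property says that the means of the optimal state and control stay near constants, except close to $0$ and $T$. Their strong turnpike property says that the processes themselves stay near a reference process in mean square. We measure the distance to a reference $w^*=(Y^*,Z^*,u^*)$ by
\begin{equation}\label{rho}
\rho(t)=\E\Big[\sup_{[t,t+1]}|Y-Y^*|^2+\int_t^{t+1}\big(|Z-Z^*|^2+|u-u^*|^2\big)ds\Big].
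\end{equation}

Stochastic turnpike theory rests largely on Riccati equations; see \cite{SWY,JJSY,BJ} for forward problems. For nonlinear forward equations with nondegenerate additive noise, Conforti \cite{Co} obtained turnpike estimates for the laws. In discrete time, Schie{\ss}l, Baumann, Faulwasser and Gr\"une \cite{SBFG} deduced mean-square turnpike properties from strict dissipativity at a stationary process. There both the process and the dissipativity are assumed. For \eqref{state}, the coefficient $Z$ of the single noise may vanish, and an optimal stationary process may fail to exist.

We show that the strong turnpike property is nevertheless the generic behavior. Assume that $f$ is Lipschitz, that $\ell$ is coercive with a gradient of linear growth, that a stationary solution exists, and that \eqref{state} is null controllable with controls of linear size. Then for a dense $G_\delta$ set of $g\in\HH$ there is a unique optimal stationary process, and it attracts all nearly optimal triples, uniformly over $L^2$-bounded sets of terminal states. Assume in addition that the data are $C^{1,1}$, that $U=\R^m$, and that controllability holds uniformly along trajectories. Then for a dense set of $g$, all $\eps$-optimal triples with $\eps\le1$ satisfy
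\begin{equation}\label{exp}
\rho(t)\le K\Big[\eps+(1+\E|\xi|^2)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\Big],\qquad 0\le t\le T-1.
\end{equation}
Neither the nonlinearity nor the terminal state has to be small. These statements cannot hold for every $g$ (Remark \ref{constant}).

The closest antecedents are the deterministic genericity theorems of Zaslavski \cite{Za} and Ma\~n\'e \cite{Ma}, and the uniqueness and hyperbolicity of minimizers of randomly forced Lagrangian systems \cite{EKMS,KZ}. In the latter works one minimizes path by path, with knowledge of the future noise. Here all processes must be adapted.

The proof has three parts. First, we move the endpoints of a trajectory by $\delta$ at a cost of order $\delta$. This uses the backward structure: a large change of the control on a rare event produces a small change of $Y(0)$, much as in the splitting procedure of \cite{AM}. Second, we perturb the stationary problem by the scheme of Borwein and Preiss \cite{BP}, arranged so that the minimizer also satisfies a drift condition of Foster--Lyapunov type \cite{MT}. An adapted form of the marker construction from ergodic theory transfers its optimality to finite intervals. Third, we exchange pieces of two trajectories, as in Aubry--Mather theory \cite{Ba}. The adjoint process need not be bounded, so for \eqref{exp} the exchanges are made at stopping times supplied by the drift condition.

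Section 2 fixes notation and recalls standard facts. The hypotheses and theorems are stated in Section 3, and the theorems are proved in Section 4.

\section{Preliminaries}
We write $\E_t=\E[\,\cdot\,|\F_t]$, $\|\eta\|^2=\E|\eta|^2$ and $\|w\|_I^2=\E\int_I|w|^2dt$. The constant $K$ may change from line to line. Unless stated otherwise, it depends only on $f$, $\ell$ and $U$. Throughout, $f$ is Lipschitz.

\subsection{Classical results on BSDEs}
A \emph{trajectory} on $I=[t_0,t_1]$ is a progressively measurable $w=(Y,Z,u)$ such that $\|w\|_I<\infty$, $u\in U$, $Y$ is continuous and $dY=f(w)dt+ZdW$. Its \emph{endpoints} are $Y(t_0)$ and $Y(t_1)$, and its cost is
$$J_I(w)=\E\int_I\ell_g(w)\,dt,\qquad \ell_g(w)(t)=\ell(w(t))+\langle g(t),w(t)\rangle.$$
Trajectories can be concatenated when their endpoints match, and pasted along $\F_{t_0}$-measurable partitions. They can also be shifted by $\theta_t$, so statements made on $[0,1]$ hold on every unit interval.

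\begin{lemma}
A control and a terminal value determine a unique trajectory. Two trajectories with the same terminal value, whose controls agree after a stopping time, agree after that time. For trajectories $w,w'$ on $[0,h]$ with $h\le1$,
\begin{equation}\label{back}
\E_0\Big[\sup_{[0,h]}|Y-Y'|^2+\int_0^h|w-w'|^2dt\Big]\le K\,\E_0\Big[|Y(h)-Y'(h)|^2+\int_0^h|u-u'|^2dt\Big].
\end{equation}
If $h=1$, then also
\begin{equation}\label{trace}
\E_0\sup_{[0,1]}|Y-Y'|^2\le K\,\E_0\int_0^1|w-w'|^2dt.
\end{equation}
Both estimates hold with $0$ in place of $w'$ if $K$ is added to the right-hand side.
\end{lemma}
For existence, uniqueness and \eqref{back}, see \cite{PaP,EPQ}. To get \eqref{trace}, bound the supremum by the time average plus the oscillation, and estimate the oscillation by the equation and Doob's inequality.

\subsection{Stationary trajectories}
For an $\F_0$-measurable variable $\chi$ we write $\chi(t)=\chi\circ\theta_t$. We always choose $\chi$ to be a Borel function of the past $\pi\omega=\omega|_{(-\infty,0]}$. Let $\St$ be the set of $w=(y,z,u)\in\HH$ such that $u\in U$ and, for each $t>0$,
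$$y(t)=y+\int_0^tf(w(s))\,ds+\int_0^tz(s)\,dW_s\quad\text{a.s.}$$
After taking a continuous modification of $y(\cdot)$, such a $w$ defines a trajectory on every compact interval. The set $\St$ is closed in $\HH$. It contains $(y,0,u)$ whenever $u\in U$ and $f(y,0,u)=0$.

We shall use Ekeland's principle \cite{Ek} in the following form.
\begin{lemma}\label{ekeland}
Let $\Phi$ be continuous and bounded below on a nonempty complete metric space with metric $\mathsf d$, and let $\eps>0$. There is a point $x$ with $\Phi(x)\le\inf\Phi+\eps$ which minimizes $\Phi+\eps\,\mathsf d(\cdot,x)$.
\end{lemma}

\section{Main results}
Our standing hypotheses are the following.

\medskip\noindent
\textbf{(H1)} The map $f:\R^{2n+m}\to\R^n$ is Lipschitz, and for some $c>0$,
$$\ell(w)\ge c|w|^2-K,\qquad |\ell(w)-\ell(w')|\le K(1+|w|+|w'|)|w-w'|.$$

\noindent
\textbf{(H2)} The set $\St$ is nonempty. For each $y\in\R^n$ there is a trajectory on $[0,1]$ with $Y(0)=y$, $Y(1)=0$ and $\E_0\int_0^1|u|^2dt\le K(1+|y|^2)$.

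\medskip\noindent
The next hypothesis is needed only for the exponential rate.

\medskip\noindent
\textbf{(H3)} (a) $U=\R^m$, and $f$ and $\ell$ have Lipschitz first derivatives.

\noindent
(b) For every trajectory $w$ on $[0,1]$ and every $d\in L^2(\F_0;\R^n)$, there is a progressively measurable $v$ with $\E_0\int_0^1|v|^4dt\le K|d|^4$ such that the trajectory $w'$ with control $u+v$ and terminal value $Y(1)$ satisfies
$$|Y'(0)-Y(0)-d|\le\tfrac12|d|.$$

Here are two classes of examples.

\begin{lemma}
Let $U=\R^m$, and let $\Psi,\Psi_i$ be arbitrary Lipschitz maps. Then (H2) and (H3)(b) hold in each of the following cases.

(i) $f=Ay+Cz+b+B(u+\Psi(y,z))$, and Peng's condition holds:
$$\operatorname{rank}(B,AB,CB,A^2B,ACB,CAB,C^2B,\dots)=n.$$

(ii) $m=1$ and $f_i=y_{i+1}+\Psi_i(y_1,\dots,y_i,z)$ for $1\le i\le n$, where $y_{n+1}=u$.
\end{lemma}
\begin{proof}
Start from the trajectory with zero control and zero terminal value, and apply (H3)(b) repeatedly. The corrections form a geometric series, which gives the null controllability in (H2). It therefore suffices to check (H3)(b) and $\St\ne\emptyset$.

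(i) Let $\dot P=AP+PA^\top-CPC^\top-BB^\top$ and $P(1)=0$. The rank condition is equivalent to $P(0)>0$; see \cite{Pe} and \cite[Lemma 3.1, Proposition 3.3]{Su}. Solve $dX=-A^\top Xdt-C^\top XdW$ with $X(0)=P(0)^{-1}d$. Then
$$w^d=(PX,\,-PC^\top X,\,-B^\top X)$$
solves the equation with $b=0$ and $\Psi=0$, has endpoints $d$ and $0$, and satisfies $\E_0\sup|w^d|^4\le K|d|^4$. Adding it to $w$ and absorbing the change of $\Psi$ into the control gives (H3)(b). By the stochastic Fubini theorem, $\int_0^1w^b(s)\circ\theta_{-s}\,ds$ is a stationary trajectory for $\Psi=0$. Subtracting $\Psi(y,z)$ from its control gives an element of $\St$.

(ii) The equation $f(y,0,u)=0$ can be solved recursively, so $\St\neq\emptyset$. Keep $Z$ and solve forward from $Y(0)+d$ with control $u+v$. Let $\Delta$ be the difference of the states, and take
$$v=-\sum_{i=1}^n\binom n{i-1}\gamma^{n+1-i}\Delta_i,\qquad\gamma\ge1.$$
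The variables $e_i=\gamma^{-i}\Delta_i$ satisfy $\dot e=\gamma He+O(|e|)$ uniformly in $\gamma$, where $H$ is a fixed matrix whose only eigenvalue is $-1$. Hence $|v|\le K_\gamma|d|$, and $|\Delta(1)|\le o(1)|d|$ uniformly as $\gamma\to\infty$. Fix a large $\gamma$ and apply \eqref{back}.
\end{proof}

The static problem is posed on stationary trajectories.

\medskip\noindent
\textbf{Problem (S).} Minimize $F_g(w)=\E[\ell(w)+\langle g,w\rangle]$ over $w\in\St$.

\medskip
Its value is denoted by $V(g)$. From now on, $\rho$ is the distance \eqref{rho} to the solution of Problem (S). Our first theorem states that the strong turnpike property is generic.

\begin{theorem}\label{generic}
Assume (H1)--(H2). There is a dense $G_\delta$ set $\mathscr G\subset\HH$ such that, for each $g\in\mathscr G$, Problem (S) has a unique solution $w^*$, and the following holds. Given $M,\eta>0$, there are $L,\eps>0$ such that
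$$\rho(t)\le\eta,\qquad L\le t\le T-1-L,$$
for every $T$, every $\xi$ with $\|\xi\|\le M$ and every $\eps$-optimal triple of Problem (BC)$_T$.

Moreover, there is a dense set $\mathscr D\subset\mathscr G$ such that, for $g\in\mathscr D$, $\|\xi\|\le M$ and $\eps\in[0,1]$, every $\eps$-optimal triple satisfies
\begin{equation}\label{poly}
\rho(t)\le K_{g,M}\Big(\eps+\frac1{1+t}+\frac1{T-t}\Big),\qquad 0\le t\le T-1.
\end{equation}
\end{theorem}

The second theorem gives the exponential rate on the same dense set.

\begin{theorem}\label{exponential}
Assume (H1)--(H3). For each $g\in\mathscr D$ there are $K,\mu>0$, depending on $g$, such that \eqref{exp} holds for all $T\ge1$, $\xi\in L^2(\F_T;\R^n)$, $\eps\in[0,1]$ and all $\eps$-optimal triples.
\end{theorem}

Since $|\E Y(t)-\E Y^*(0)|^2\le\rho(t)$, both theorems contain a weak turnpike estimate. The third theorem needs no genericity.

\begin{theorem}\label{value}
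Assume (H1)--(H2). For all $g\in\HH$, $T\ge1$ and $\xi\in L^2(\F_T;\R^n)$,
$$\Big|\frac1TV_T(\xi,g)-V(g)\Big|\le\frac KT\big(1+\|g\|^2+\|\xi\|^2\big).$$
\end{theorem}

\begin{remark}\label{constant}
Theorem \ref{generic} fails if $\HH$ is replaced by the space of constant vectors. Let $n=m=2$, $U=\R^2$ and $f=Ay+u$, where $A$ is the rotation by $\pi/2$. Let $\xi$ be a deterministic unit vector, and put
$$\ell=\big||y|^2-1\big|+|z|+|z|^2+|u|+|u|^2.$$
The zero control gives $Y(t)=e^{(t-T)A}\xi$ and $Z=0$. The operator norm of $\int_0^se^{(t-s)A}dt$ is at most $2$. So, for constant $g$, the cost of a control $u$ exceeds that of the zero control by at least
$$(1-2|q|-|r|)\,\E\int_0^T|u|\,dt+(1-|\mathbf n|)\,\E\int_0^T|Z|\,dt.$$
For all small constant $g$ the optimal state therefore rotates, and even the weak turnpike property fails.

The same rotation is optimal for $g=0$ and $\ell=\ell_0(y)+|z|^2+|u|^2$, where $\ell_0\ge0$ is smooth, vanishes on the unit circle and equals $|y|^2$ for large $|y|$. Thus Theorem \ref{exponential} does not extend to all $g$.
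\end{remark}

\begin{remark}
The forward stabilizability assumed in \cite{CL} cannot replace our controllability assumption, even for linear-quadratic problems. The scalar driver $f=-y$ satisfies that stabilizability condition, but $\xi=1$ gives $Y(t)=e^{T-t}$ for every control. In particular, the turnpike theorems in the September 2023 version of \cite{CL} need an additional hypothesis. We do not use them.
\end{remark}

\section{The turnpike property}
Hypotheses (H1)--(H2) are in force throughout this section.

\subsection{Moving the endpoints of a trajectory}

\begin{lemma}\label{glue}
Let $w$ be a trajectory on $I=[0,1]$, and let $\eta_i\in L^2(\F_i;\R^n)$, $i=0,1$. Put
$$\delta=\|\eta_0-Y(0)\|+\|\eta_1-Y(1)\|,\qquad R=1+\|g\|_I+\|w\|_I+\delta.$$
There is a trajectory $w'$ with endpoints $\eta_0,\eta_1$ such that
\begin{equation}\label{glueest}
\|w'-w\|_I^2+|J_I(w')-J_I(w)|\le KR\delta.
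\end{equation}
The same holds, with the same $K$, when $\PP$ is replaced by $\PP(\cdot\,|D)$ for a non-null $D\in\F_0$.
\end{lemma}
\begin{proof}
Hypothesis (H2) and estimates \eqref{back}--\eqref{trace} are conditional on $\F_0$. The argument below therefore applies equally under $\PP(\cdot\,|D)$.

Keep the control and change the terminal value to $\eta_1$. By \eqref{back} and (H1), this moves $w$ and $Y(0)$ by at most $K\delta$, and the cost by at most $KR\delta$. So we may assume that $Y(1)=\eta_1$ and $\delta=\|d\|>0$, where $d=\eta_0-Y(0)$.

\textbf{Step 1. (A distant trajectory)} Write $d=|d|e$ with an $\F_0$-measurable unit vector $e$, and define $a\ge1$ by
$$a^2=1+|d|^2+\E_0\int_I(|w|^2+|g|^2)\,dt.$$
Then $\|a\|\le R$. For a constant $\kappa\ge1$, let $\zeta$ be an $\F_0$-measurable point of $\mathbb Z^n$ within $\sqrt n$ of $\kappa ae$. Pasting the controls from (H2), we obtain a control $\tilde u$ which steers $\zeta$ to $0$.

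Let $\tilde w$ have control $\tilde u$ and terminal value $\eta_1$, and set $\Delta=\tilde Y-Y$. By \eqref{back} and \eqref{trace},
$$|\Delta(0)-\kappa ae|\le K_0a,$$
with $K_0\ge1$ independent of $\kappa$. Fix $\kappa=4K_0$ and put $p=|d|/(\kappa a)\in[0,1]$. Then
\begin{equation}\label{lottery}
|p\Delta(0)-d|\le\tfrac14|d|,\qquad |\Delta(0)|^2+\E_0\int_I|\tilde w|^2dt\le Ka^2,\qquad \E[pa^2]\le R\delta.
\end{equation}

\textbf{Step 2. (Following it with probability $p$)} Let $\mathcal N$ be the standard normal distribution function, and let $E_h=\{\mathcal N(W_h/\sqrt h)\le p\}$ for $0<h<1$. Then $E_h\in\F_h$ and $\PP(E_h|\F_0)=p$. For $\chi\in L^1$ we have $\E_h\chi\to\E_0\chi$ in $L^1$ as $h\downarrow0$, so
\begin{equation}\label{indep}
\E[\one_{E_h}\chi]\longrightarrow\E[p\,\E_0\chi].
\end{equation}
Let $w^h$ have terminal value $\eta_1$, and use the control $\tilde u$ on $(h,1]\times E_h$ and $u$ elsewhere. By uniqueness, $w^h=w+\one_{E_h}(\tilde w-w)$ on $(h,1]$. The contribution of $(h,1]$ to the left-hand side of \eqref{glueest} is thus at most
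$$K\,\E\Big[\one_{E_h}\int_I(1+|g|^2+|w|^2+|\tilde w|^2)\,dt\Big]\le KR\delta+o(1),$$
by \eqref{lottery} and \eqref{indep}. On $[0,h]$ the controls agree, and \eqref{back} gives
$$\|w^h-w\|_{[0,h]}^2\le K\|\one_{E_h}\Delta(h)\|^2=K\,\E[p|\Delta(0)|^2]+o(1)\le KR\delta+o(1).$$
The change of cost on $[0,h]$ obeys the same bound, since
$$|\ell_g(w^h)-\ell_g(w)|\le K(1+|g|^2+|w|^2+|w^h-w|^2).$$
Finally,
$$Y^h(0)-Y(0)=\E_0[\one_{E_h}\Delta(h)]-\E_0\int_0^h[f(w^h)-f(w)]\,dt\longrightarrow p\Delta(0)\quad\text{in }L^2,$$
because the last integral is $O(\sqrt h)$ in $L^2$. For small $h$, therefore, $w^h$ satisfies \eqref{glueest} and $\|\eta_0-Y^h(0)\|\le\delta/2$.

\textbf{Step 3. (Iteration)} Repeating Steps 1--2 gives trajectories $w_0=w,w_1,\dots$ whose errors at time $0$ are at most $2^{-k}\delta$. With $R_k=1+\|g\|_I+\|w_k\|_I+\delta$, they satisfy
$$\|w_{k+1}-w_k\|_I^2+|J_I(w_{k+1})-J_I(w_k)|\le KR_k2^{-k}\delta.$$
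Hence $\sqrt{R_{k+1}}\le\sqrt{R_k}+K\sqrt{2^{-k}\delta}$, and so $R_k\le KR$. The sequence $w_k$ is Cauchy. By \eqref{trace}, its limit is a trajectory with the required endpoints. Summing over $k$ gives \eqref{glueest}.
\end{proof}

\begin{corollary}\label{connect}
If $t_1-t_0\ge1$, any $\eta_i\in L^2(\F_{t_i};\R^n)$, $i=0,1$, are the endpoints of a trajectory with
$$\|w\|^2_{[t_0,t_1]}\le K(t_1-t_0+\|\eta_0\|^2+\|\eta_1\|^2).$$
The same holds under $\PP(\cdot\,|D)$ for a non-null $D\in\F_{t_0}$.
\end{corollary}
\begin{proof}
For a unit interval, apply Lemma \ref{glue} with $g=0$ to the trajectory from $0$ to $0$ given by (H2). For an integer length, pass through $0$ at the intermediate times $t_0+k$. In general, first solve backward from $t_1$ with a constant control over the fractional part of the length.
\end{proof}

\begin{lemma}\label{apriori}
Let $T\ge1$ and $N=1+\|g\|^2+\|\xi\|^2$. Every $1$-optimal triple satisfies
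$$\|w\|^2_{[t,t+1]}+\E\sup_{[t,t+1]}|Y|^2\le KN,\qquad 0\le t\le T-1.$$
\end{lemma}
\begin{proof}
Let $[t_0,t_1]\subset[0,T]$ have length at least $1$. Replace $w$ on this interval by the trajectory of Corollary \ref{connect}. If $t_0=0$, the initial value is free and we take it to be $0$. Coercivity gives
$$\|w\|^2_{[t_0,t_1]}\le K\big(N(t_1-t_0)+\one_{\{t_0>0\}}\|Y(t_0)\|^2+\one_{\{t_1<T\}}\|Y(t_1)\|^2\big).$$
So the bounded, absolutely continuous function $S(s)=\|w\|^2_{[t-s,t+s]\cap[0,T]}$ satisfies $S(s)\le K(Ns+S'(s))$ for a.e.\ $s\ge1$. Multiplying by $e^{-s/K}$ and integrating over $[1,\infty)$ bounds $S(1)$ by a constant times $N$. The bound on $Y$ follows from \eqref{trace}.
\end{proof}

\subsection{The static problem}
We first show that a minimizer among stationary trajectories also minimizes on every finite interval.

\begin{lemma}\label{local}
Let $\mathcal L(\omega,w)$ be a Borel function of $(\pi\omega,w)$ with $|\mathcal L(w)|\le\chi+K|w|^2$, where $\chi\in L^1(\F_0)$. Put $\mathcal L_t(w)=\mathcal L(\theta_t\omega,w(t))$. Suppose that $w^*$ minimizes $\E\mathcal L(w)$ over $\St$. Then every trajectory $w$ on $[0,T]$ with the same endpoints as $w^*$ satisfies
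$$\E_0\int_0^T\mathcal L_t(w)\,dt\ge\E_0\int_0^T\mathcal L_t(w^*)\,dt\quad\text{a.s.}$$
\end{lemma}
\begin{proof}
Extending $w$ by $w^*$, we may assume $T\ge1$. Choose a version of $\Delta=w-w^*$ which is predictable for the uncompleted filtration, and set it to zero outside $[0,T]$. Almost surely, $u^*+\Delta^u\in U$ a.e.\ on $[0,T]$, and
\begin{equation}\label{diff}
d\Delta^Y=[f(w^*+\Delta)-f(w^*)]\,dt+\Delta^ZdW,\qquad \Delta^Y(0)=\Delta^Y(T)=0.
\end{equation}
Let $\PP^x$ be the law under which the past equals $x$ and the future is a Brownian motion. For almost every $x$, these properties hold $\PP^x$-a.s. Put
$$\Upsilon(x)=\E^x\int_0^T[\mathcal L_t(w^*+\Delta)-\mathcal L_t(w^*)]\,dt.$$
Suppose the lemma fails. The space of pasts is Polish, so it contains a compact set $\Gamma$ of positive measure on which the above properties hold, $\Upsilon<0$, and $\E^x\int_0^T(\chi+|w^*|^2+|\Delta|^2)dt$ is bounded. We shall insert $\Delta$ into $w^*$ at a stationary set of times at which the past lies in $\Gamma$.

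\textbf{Step 1. (Markers)} Almost surely the increments of the past are not periodic, so $\pi\theta_{-s}\omega\ne\pi\omega$ for all $s\in[T,2T]$. Also, $\pi\theta_{-s}\omega$ is a continuous function of $(s,\pi\omega)$. By compactness of $[T,2T]$, almost every past has a closed neighborhood $O$ such that
$$\pi\omega\in O\ \Longrightarrow\ \pi\theta_{-s}\omega\notin O\quad\text{for all }s\in[T,2T].$$
Countably many of these neighborhoods cover almost all pasts. Shrinking $\Gamma$, we may assume that it lies in one of them.

Call $t\in\R$ a \emph{visit} if $\pi\theta_t\omega\in\Gamma$. Call it a \emph{marker} if, in addition, $[t-T,t)$ contains no visit. The visits form a closed set. If $t$ is a visit, then $[t-2T,t-T]$ contains none, so the first visit in $[t-T,t]$ is a marker. Thus the markers form a stationary point process $\Pi$, nonempty with positive probability, whose gaps exceed $T$.

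Whether $t\in\Pi$ is decided by a Borel function of $\pi\theta_t\omega$. The first marker $\tau_0\ge0$ is therefore a stopping time, and $\PP(\tau_0<1)>0$. By the strong Markov property, on $\{\tau_0<\infty\}$ the law of $\theta_{\tau_0}\omega$ given $\F_{\tau_0}$ is $\PP^x$, with $x=\pi\theta_{\tau_0}\omega\in\Gamma$. The same applies to the first marker after any integer, hence to all markers.

\textbf{Step 2. (A stationary competitor)} Define the $\F_0$-measurable variable
$$w'=w^*+\sum_{\tau\in\Pi}\Delta(-\tau,\theta_\tau\omega),\qquad\text{so that}\qquad w'(t)=w^*(t)+\sum_{\tau\in\Pi}\Delta(t-\tau,\theta_\tau\omega).$$
The intervals $[\tau,\tau+T]$ are disjoint, and on each of them the shifted process satisfies \eqref{diff} and the control constraint. Hence $w'(\cdot)$ solves the state equation with a $U$-valued control.

For measurable $\psi(t,\omega)\ge0$ vanishing when $t\notin[0,T]$, Campbell's formula for stationary point processes \cite[Chapter 1]{BB} reads
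$$\E\sum_{\tau\in\Pi}\psi(-\tau,\theta_\tau\omega)=\E\Big[\one_{\{\tau_0<1\}}\int_0^T\psi(t,\theta_{\tau_0}\omega)\,dt\Big].$$
Taking $\psi=|\Delta|^2$ shows that $w'\in\HH$, so $w'\in\St$. Taking the positive and negative parts of the integrand of $\Upsilon$ gives
$$\E\mathcal L(w')-\E\mathcal L(w^*)=\E\big[\one_{\{\tau_0<1\}}\Upsilon(\pi\theta_{\tau_0}\omega)\big]<0.$$
This contradicts the minimality of $w^*$.
\end{proof}

Let $\mathscr D$ be the set of $g\in\HH$ for which there are $w^*\in\St$, $\Lambda\in L^1(\F_0)$ and constants $\alpha,K_1>0$, $\lambda\in(0,1)$ such that
\begin{gather}
F_g(w)\ge F_g(w^*)+\alpha\|w-w^*\|^2\qquad\text{for all }w\in\St,\label{growth}\\
\Lambda\ge\E_0\int_0^1(1+|w^*|^2+|g|^2)\,dt,\qquad \E_0\Lambda(1)\le\lambda\Lambda+K_1.\label{drift}
\end{gather}

\begin{lemma}\label{dense}
The set $\mathscr D$ is dense in $\HH$.
\end{lemma}
\begin{proof}
It suffices to approximate a bounded $g_0\in\HH$. Let $\alpha>0$ be small. In this proof constants may depend on $g_0$, but not on $\alpha$.

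\textbf{Step 1. (Quadratic growth)} The metric $\mathsf d(w,w')=\E|w-w'|+\E\big||w|^2-|w'|^2\big|$ is complete on $\St$ and induces the topology of $\HH$. Define recursively
$$\Phi_k(w)=F_{g_0}(w)-2\alpha\|w\|^2+\alpha\sum_{j=1}^k2^{-j}\|w-w_j\|^2,\qquad k\ge0,$$
where $w_k\in\St$ is given by Lemma \ref{ekeland} for $\Phi_{k-1}$, with $\eps=\alpha8^{-k}$. Coercivity gives $\|w_1\|\le K$. Since $\Phi_k(w_k)=\Phi_{k-1}(w_k)$,
$$\Phi_k(w_{k+1})\le\Phi_{k-1}(w_k)+\alpha8^{-k-1}\le\Phi_{k-1}(w_{k+1})+2\alpha8^{-k}.$$
Thus $\|w_{k+1}-w_k\|^2\le2\cdot4^{-k}$. It follows that $\|w_k\|\le K$ and that $w_k$ converges to some $w^*\in\St$.

For $j<k$ and $w\in\St$ we have $\Phi_j(w_k)\le\Phi_{k-1}(w_k)\le\Phi_\infty(w)+\alpha8^{-k}$. Letting $k\to\infty$ and then $j\to\infty$ shows that $w^*$ minimizes $\Phi_\infty$. Up to an additive constant, $\Phi_\infty(w)$ equals $F_g(w)-\alpha\|w-w^*\|^2$, where
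$$g=g_0-2\alpha\Big(w^*+\sum_{j\ge1}2^{-j}w_j\Big).$$
This proves \eqref{growth}, and $\|g-g_0\|\le K\alpha$.

\textbf{Step 2. (Drift condition)} Put $\Theta=1+|w^*|^2+\sum_j2^{-j}|w_j|^2\in L^1(\F_0)$. The point $w_k$ minimizes $\Phi_{k-1}+\alpha8^{-k}\mathsf d(\cdot,w_k)$. By our choice of metric, this functional has the form $\E\mathcal L(w)$, with
$$\tfrac c2|w|^2-K\le\mathcal L(w)\le K(1+|w|^2+\alpha\Theta).$$
Fix $T\ge1$ and a non-null $D\in\F_0$. Apply Lemma \ref{local} to the competitor which equals $w_k$ off $D$ and is given on $D$ by Corollary \ref{connect} under $\PP(\cdot\,|D)$. Since $D$ is arbitrary,
$$\E_0\int_0^T|w_k|^2dt\le K\Big(T+|w_k(0)|^2+\E_0|w_k(T)|^2+\alpha\,\E_0\int_0^T\Theta\,dt\Big).$$
Letting $k\to\infty$ gives the same bound for $w^*$. Sum these bounds with the weights defining $\Theta$. For small $\alpha$ the last term is absorbed, and we obtain
\begin{equation}\label{cacc}
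\E_0\int_0^T\Theta(t)\,dt\le K\big(T+\Theta(0)+\E_0\Theta(T)\big),\qquad T\ge1.
\end{equation}
For $0<\beta\le1$, let $\Lambda=\E_0\int_0^\infty e^{-\beta t}\Theta(t)\,dt$, which is integrable. Multiply \eqref{cacc} by $\beta e^{-\beta T}$ and integrate over $T\ge1$. This gives $\Lambda\le K(\beta^{-1}+\Theta+\beta\Lambda)$. For small $\beta$, therefore,
$$\Lambda\le K_2(\beta^{-1}+\Theta),$$
with $K_2$ independent of $\beta$. Fix such a $\beta<1/K_2$. By stationarity the last inequality holds at every time. So the function $\varphi(t)=\E_0\Lambda(t)=\int_t^\infty e^{-\beta(s-t)}\E_0\Theta(s)\,ds$ satisfies
$$\varphi'(t)=\beta\varphi(t)-\E_0\Theta(t)\le(\beta-1/K_2)\varphi(t)+\beta^{-1}\quad\text{a.e.}$$
Hence $\E_0\Lambda(1)\le e^{\beta-1/K_2}\Lambda+\beta^{-1}$. As $1+|w^*|^2+|g|^2\le K\Theta$, a constant multiple of $\Lambda$ satisfies \eqref{drift}.
\end{proof}

For $g\in\mathscr D$, apply Lemma \ref{local} to $\mathcal L(w)=\ell(w)+\langle g,w\rangle-\alpha|w-w^*|^2$. For every trajectory $w$ on a compact interval $I$ with the same endpoints as $w^*$, we obtain
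\begin{equation}\label{loop}
J_I(w)\ge J_I(w^*)+\alpha\|w-w^*\|_I^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{value}]
By coercivity, $V$ and $V_T(\xi,\cdot)$ are locally Lipschitz on $\HH$. By Lemma \ref{dense} we may thus assume $g\in\mathscr D$. Let $N=1+\|g\|^2+\|\xi\|^2$. Comparison with a fixed element of $\St$ gives $\|w^*\|^2+|V(g)|\le KN$.

Follow $w^*$ until $T-1$ and then reach $\xi$ by Corollary \ref{connect}. This gives $V_T(\xi,g)\le TV(g)+KN$.

Conversely, use Corollary \ref{connect} to extend a $1$-optimal triple to $[-1,T+1]$ so that it has the endpoints of $w^*$. By Lemma \ref{apriori}, the two added pieces cost at most $KN$. Then \eqref{loop} gives $V_T(\xi,g)\ge TV(g)-KN$.
\end{proof}

\subsection{The generic turnpike property}
Fix $g\in\mathscr D$, together with $w^*$, $\alpha$ and $\Lambda$. From now on constants may depend on $g$. A trajectory $w$ on $I$ is \emph{$\eps$-minimal} if $J_I(w)\le J_I(w')+\eps$ for all trajectories $w'$ with the same endpoints. Restrictions of $\eps$-optimal triples are $\eps$-minimal.

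Let $[k,k+1]\subset I$ and $D\in\F_k$. A \emph{crossing at $k$ on $D$} is a pair of trajectories on $[k,k+1]$, defined on $D$. The first, $w^1$, goes from $Y(k)$ to $Y^*(k+1)$. The second, $w^2$, goes from $Y^*(k)$ to $Y(k+1)$. The \emph{price} of the crossing is
$$\E\Big[\one_D\int_k^{k+1}\big(\ell_g(w^1)+\ell_g(w^2)-\ell_g(w)-\ell_g(w^*)\big)dt\Big].$$
A crossing at an integer-valued stopping time $\sigma$ consists of a crossing at $k$ on each event $\{\sigma=k\}$. Its price $\mathfrak p_\sigma$ is the sum of their prices.

\begin{lemma}\label{exchange}
Let $w$ be $\eps$-minimal on $I$. For any crossings at integer-valued stopping times $\sigma<\tau$ with $[\sigma,\tau+1]\subset I$,
$$\alpha\,\E\int_{\sigma+1}^\tau|w-w^*|^2dt\le\eps+\mathfrak p_\sigma+\mathfrak p_\tau.$$
\end{lemma}
\begin{proof}
Let $\tilde w$ follow $w$, cross to $w^*$ at $\sigma$, and cross back at $\tau$. Let $\hat w$ follow $w^*$, cross to $w$ at $\sigma$, and cross back at $\tau$. Then
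$$[J_I(\tilde w)-J_I(w)]+[J_I(\hat w)-J_I(w^*)]=\mathfrak p_\sigma+\mathfrak p_\tau.$$
The first bracket is at least $-\eps$. The second is bounded below by \eqref{loop}, and $\hat w=w$ on $[\sigma+1,\tau]$.
\end{proof}

\begin{lemma}\label{window}
Let $L\ge1$ be an integer and $\eps\in[0,1]$. Suppose that $w$ is $\eps$-minimal on $[-L,L+1]$ and has norm at most $M$ on each unit subinterval. Then
$$\|w-w^*\|^2_{[0,1]}\le K_M(\eps+1/L).$$
\end{lemma}
\begin{proof}
Use Lemma \ref{glue} to interchange the values of $Y$ and $Y^*$ at time $k$. By \eqref{trace}, this gives a crossing at $k$ on $\Omega$ of price at most $K_M\|w-w^*\|_{[k,k+1]}$. Put $S_j=\|w-w^*\|^2_{[-j,j+1]}$. Crossing at $-j-1$ and $j+1$, we get
$$\alpha S_j\le\eps+K_M\sqrt{S_{j+1}-S_j},\qquad 0\le j<L.$$
Since $S_{j+1}-S_j\le K_M$, this gives $S_j\le K_M$. If $\alpha S_0\le2\eps$, we are done. Otherwise $S_{j+1}\ge S_j+S_j^2/K_M$. After enlarging $K_M$, we obtain $S_j^{-1}-S_{j+1}^{-1}\ge1/K_M$. Summing over $j$ gives $S_0\le K_M/L$.
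\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
For $g\in\mathscr D$, the solution $w^*_g$ of Problem (S) is unique by \eqref{growth}. Estimate \eqref{poly} follows from Lemma \ref{apriori}, from \eqref{trace}, and from Lemma \ref{window} shifted by $t$, with $L=\lfloor\min(t,T-t-1)\rfloor$. When $L=0$, Lemma \ref{apriori} alone suffices.

Fix $g\in\mathscr D$ and an integer $j\ge1$. We claim that there are $L,\eps>0$ and $0<\kappa_{g,j}\le\min(1,\alpha)/j$ with the following property. If $\|g'-g\|<\kappa_{g,j}$, $\|\xi\|\le j$ and $w$ is $\eps$-optimal for $g'$, then
\begin{equation}\label{open}
\|w-w_g^*\|_{[t,t+1]}\le1/j,\qquad L\le t\le T-1-L.
\end{equation}
Indeed, Lemma \ref{apriori} bounds $w$ on unit intervals by a number $M$ depending only on $g$ and $j$. On $[t-L,t+L+1]$, any competitor whose $g$-cost is below that of $w$ has norm at most $K_{L,M}$, by coercivity. Hence $w$ is $(\eps+K_{L,M}\kappa_{g,j})$-minimal there for $g$. Take $L$ large, and then $\eps$ and $\kappa_{g,j}$ small. Lemma \ref{window} gives the claim.

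The set
$$\mathscr G=\bigcap_{j\ge1}\ \bigcup_{g\in\mathscr D}\{g'\in\HH:\|g'-g\|<\kappa_{g,j}\}$$
is a $G_\delta$ containing $\mathscr D$, so it is dense. For $g'\in\mathscr G$, choose $g_j\in\mathscr D$ with $\|g'-g_j\|<\kappa_{g_j,j}$. Apply \eqref{open} for two indices $i,j$ to the same triple, with $\xi=0$, $T$ large and $\eps$ small. By stationarity, $\|w^*_{g_i}-w^*_{g_j}\|\le1/i+1/j$. So $w^*_{g_j}$ converges to some $w^*\in\St$, and $\|w^*-w^*_{g_j}\|\le1/j$. Together with \eqref{open} and \eqref{trace}, this gives the asserted turnpike property at $g'$.

By continuity of $V$, the limit $w^*$ solves Problem (S) for $g'$. If $w'$ is any solution, then \eqref{growth} for $g_j$, with its constant $\alpha_j$, gives
$$\alpha_j\|w'-w^*_{g_j}\|^2\le F_{g_j}(w')-F_{g_j}(w^*_{g_j})\le\|g_j-g'\|\,\|w'-w^*_{g_j}\|.$$
Thus $\|w'-w^*_{g_j}\|\le1/j$ for all $j$, and $w'=w^*$.
\end{proof}

\subsection{The exponential turnpike property}
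We now assume (H3) as well, and keep $g\in\mathscr D$ fixed. The crossings used so far have a price linear in $w-w^*$. At times when $\Lambda$ is not large, the price can be made quadratic. Write
$$e_k=\E_k\int_k^{k+1}|w-w^*|^2dt.$$

\begin{lemma}\label{quadratic}
Let $M\ge1$. For every trajectory $w$ on $[k,k+1]$ and every $D\in\F_k$, there is a crossing at $k$ on $D$ of price at most
$$K_M\,\E\big[\one_D\big(e_k+\Lambda(k)\one_{\{\Lambda(k)>M\}}\big)\big].$$
The constant $K_M$ does not depend on $w$, $k$ or $D$.
\end{lemma}
\begin{proof}
Take $k=0$, $I=[0,1]$ and $\mathcal A=\{\Lambda\le M\}$. On $D\setminus\mathcal A$, apply Lemma \ref{glue} to $w$ and $w^*$ under the conditional probability. By \eqref{trace} and \eqref{drift}, we have $R\delta\le R^2\le K\E[\Lambda+e_0\,|\,D\setminus\mathcal A]$, which gives the required bound there. It remains to construct a crossing on $\mathcal A$ whose price, conditionally on $\F_0$, is at most $K_Me_0$.

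\textbf{Step 1. (An adjoint process)} Let $A,C,B$ denote the bounded processes $f_y,f_z,f_u$ evaluated along $w^*$. Put $G=(G^y,G^z,G^u)=\nabla\ell(w^*)+g$. For a square integrable progressive $v$, let $\dot w=(\dot Y,\dot Z,v)$ solve
$$d\dot Y=(A\dot Y+C\dot Z+Bv)\,dt+\dot Z\,dW,\qquad\dot Y(1)=0.$$
Let $w^s$ be the trajectory with control $u^*+sv$ and terminal value $Y^*(1)$. By dominated convergence, $w^*+s\dot w$ solves the state equation up to a drift of norm $o(s)$. The stability estimate for Lipschitz BSDEs \cite{EPQ} then gives
$$\|w^s-w^*-s\dot w\|_I+\|Y^s(0)-Y^*(0)-s\dot Y(0)\|=o(s).$$
Let $D'\subset\mathcal A$ be a non-null event in $\F_0$. Use Lemma \ref{glue} under $\PP(\cdot\,|D')$ to move the initial value of $w^s$ back to $Y^*(0)$, and use $w^*$ off $D'$. By \eqref{drift}, $R\le K_M$ for small $s$. Apply \eqref{loop}, divide by $|s|$, and let $s\to0$ from both sides. We obtain
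$$\Big|\E\Big[\int_I\langle G,\dot w\rangle dt\,\Big|\,D'\Big]\Big|\le K_M\,\E\big[|\dot Y(0)|^2\,\big|\,D'\big]^{1/2}.$$
Since $D'$ is arbitrary, $|\E_0\int_I\langle G,\dot w\rangle dt|\le K_M|\dot Y(0)|$ on $\mathcal A$. The Hahn--Banach theorem in $L^1(\F_0;\R^n)$ now yields an $\F_0$-measurable $x$, with $|x|\le K_M$, such that
\begin{equation}\label{mult}
\E\Big[\one_{\mathcal A}\Big(\langle x,\dot Y(0)\rangle+\int_I\langle G,\dot w\rangle dt\Big)\Big]=0\qquad\text{for all }v.
\end{equation}
Define
$$dX=(G^y-A^\top X)\,dt+(G^z-C^\top X)\,dW,\qquad X(0)=x.$$
On $\mathcal A$ we have $\E_0\sup_I|X|^2\le K_M$. It\^o's formula for $\langle X,\dot Y\rangle$, combined with \eqref{mult}, shows that $B^\top X=G^u$ a.e.\ on $I\times\mathcal A$.

Let $w'$ be any trajectory on $I$, and $\nu$ a stopping time with values in $I$. By It\^o's formula for $\langle X,Y'-Y^*\rangle$, we have on $\mathcal A$
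\begin{equation}\label{rotate}
\E_0\int_0^\nu[\ell_g(w')-\ell_g(w^*)]\,dt=\E_0\Big[\langle X,Y'-Y^*\rangle\big|_0^\nu+\int_0^\nu\mathcal B(w')\,dt\Big],
\end{equation}
where
\begin{align*}
\mathcal B(w')={}&\ell(w')-\ell(w^*)-\langle\nabla\ell(w^*),w'-w^*\rangle\\
&-\big\langle X,f(w')-f(w^*)-Df(w^*)(w'-w^*)\big\rangle.
\end{align*}
By (H3)(a), $|\mathcal B(w')|\le K(1+|X|)|w'-w^*|^2$.

\textbf{Step 2. (Crossing before $X$ becomes large)} Let $\nu=\inf\{t:|X(t)|\ge M'\}\wedge1$. On $\mathcal A$ we have $\PP(\nu<1|\F_0)\le K_M/M'^2$. In (H3)(b), replace $v$ by $v\one_{[0,\nu]}$. By \eqref{back} and the Cauchy--Schwarz inequality, this changes $Y'(0)$ by at most
$$K\Big(\E_0\int_\nu^1|v|^2dt\Big)^{1/2}\le K|d|\,\PP(\nu<1|\F_0)^{1/4}.$$
Choose $M'$, depending on $M$, so that this is at most $|d|/4$ on $\mathcal A$. The error in (H3)(b) is then at most $\frac34|d|$.

Now iterate. On $\mathcal A$, we can move the initial value of any trajectory by exactly $d$, using a correction of the control which vanishes after $\nu$ and has conditional $L^2$ norm at most $K|d|$. The trajectory is unchanged after $\nu$. By \eqref{back}, it moves by at most $K|d|$ in conditional $L^2$ norm.

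Take $d=Y(0)-Y^*(0)$, so that $|d|^2\le Ke_0$ by \eqref{trace}. Obtain $w^1$ by moving the initial value of $w^*$ by $d$, and $w^2$ by moving that of $w$ by $-d$. This is a crossing, and only $[0,\nu]$ contributes to its price. Add \eqref{rotate} for $w^1$ and $w^2$, and subtract it for $w$. The boundary terms cancel, because $Y^1+Y^2=Y+Y^*$ at times $0$ and $\nu$. Since $|X|\le M'$ before $\nu$, the conditional price is
$$\E_0\int_0^\nu\big[\mathcal B(w^1)+\mathcal B(w^2)-\mathcal B(w)\big]dt\le K(1+M')(|d|^2+e_0)\le K_Me_0.$$
This is the bound we needed on $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponential}]
Let $L=\lfloor\frac12\min(t,T-t-1)\rfloor$. By Lemma \ref{apriori} we may assume $L\ge1$. After a shift by $t$, the triple $w$ is $\eps$-minimal on $[-2L,2L+1]$, and by \eqref{trace} it suffices to estimate $S_0:=\E e_0$.

\textbf{Step 1. (Crossing times)} By \eqref{drift} and $\Lambda\ge1$, there are constants $M,K_3>1$ and $\lambda_1\in(0,1)$ such that
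\begin{equation}\label{foster}
\E_k\Lambda(k+1)\le
\begin{cases}\lambda_1\Lambda(k)&\text{if }\Lambda(k)>M,\\ K_3\lambda_1\Lambda(k)&\text{if }\Lambda(k)\le M.\end{cases}
\end{equation}
Choose $\gamma\in(0,1)$ with $\lambda_1K_3^\gamma<1$, and set $N=\lceil\gamma L\rceil\le L$.

Call an integer $k$ \emph{good} if $\Lambda(k)\le M$. Consider the two blocks $\{-2L,\dots,-1\}$ and $\{1,\dots,2L\}$. Call an element of a block \emph{eligible} if it is good or belongs to the later half of that block. Let $\sigma_1<\dots<\sigma_N$ be the first $N$ eligible elements of the left block, and $\tau_1<\dots<\tau_N$ those of the right block. All of these are stopping times.

Let $\sigma$ be any one of them. Let $k_0$ be the first element of its block, and let $n_k$ count the good integers in $[k_0,k)$. By \eqref{foster}, the sequence
$$\Lambda(k)\,\lambda_1^{-(k-k_0)}K_3^{-n_k},\qquad k\ge k_0,$$
is a supermartingale. We always have $n_\sigma\le N-1\le\gamma L$. If $\Lambda(\sigma)>M$, then $\sigma$ lies in the later half of its block, so $\sigma-k_0\ge L$. Optional stopping gives
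\begin{equation}\label{bad}
\E\big[\Lambda(\sigma)\one_{\{\Lambda(\sigma)>M\}}\big]\le(\lambda_1K_3^\gamma)^L\,\E\Lambda=:b_L.
\end{equation}

\textbf{Step 2. (Geometric decay)} For $1\le j\le N$, put
$$S_j=\E\sum_{k=\sigma_{N+1-j}}^{\tau_j}e_k.$$
Fix $j$, and write $\sigma=\sigma_{N+1-j}$ and $\tau=\tau_j$. Since $\{\sigma<k<\tau\}\in\F_k$,
$$\E\int_{\sigma+1}^\tau|w-w^*|^2ds=\E\sum_{\sigma<k<\tau}e_k\ge S_{j-1},\qquad \E[e_\sigma+e_\tau]\le S_j-S_{j-1}.$$
Apply Lemma \ref{exchange} with the crossings of Lemma \ref{quadratic}, and use \eqref{bad}. For a constant $K_4$ independent of $j$, $L$, $\xi$ and $\eps$,
$$\alpha S_{j-1}\le\eps+K_4(S_j-S_{j-1})+K_4b_L.$$
Iterating from $j=1$ to $j=N$, we obtain
$$S_0\le\Big(\frac{K_4}{K_4+\alpha}\Big)^NS_N+\frac{\eps+K_4b_L}{\alpha}.$$
Lemma \ref{apriori} gives $S_N\le KL(1+\|\xi\|^2)$. Moreover $N\ge\gamma L$, and $b_L$ decays exponentially in $L$. Hence, for some $\mu>0$,
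$$S_0\le K\big[\eps+(1+\|\xi\|^2)e^{-2\mu L}\big].$$
By the choice of $L$, this proves \eqref{exp}.
\end{proof}

\end{document}
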